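# Continual learning without realizability: a polylogarithmic approximation with no extra features, and lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feature extraction model of continual learning, due to Peng and Risteski, a learner maintains $r$ shared features and gives each of $k$ environments a linear classifier that can never be revised. Their main theorem learns linear features without forgetting. It requires that $r$ features fit every environment exactly, and it also needs a signal condition and a bit complexity condition.

We remove all three requirements. We give a randomized algorithm, $\mathsf{DropSketch}$, that uses exactly $r$ features. It keeps the excess loss of *every* past environment within a factor $O(\log^3 k)$ of the best worst-case excess loss attainable by joint training, up to an arbitrarily small additive term. We also show that every learner loses a factor $\Omega(\log r)$, and every deterministic learner a factor $\Omega(r)$, already when $k=O(r)$.

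## 1 Introduction

A continual learner visits environments one at a time. It must become accurate on the current one and stay accurate on the earlier ones, with a model that does not grow. Peng and Risteski [12] made these requirements precise. Their model consists of $r$ trainable features and one linear classifier, or *prompt*, per environment, and a prompt is frozen once its environment ends. For linear features they proved that their algorithm $\mathsf{DPGrad}$ keeps every loss below $\epsilon$.

That theorem rests on exact algebraic structure. The optimal predictors $w_1,\dots,w_k$ must span at most $r$ dimensions. Each must lie either exactly in the span of its predecessors or far from it, and all coordinates must lie on a grid. An arbitrarily small perturbation can destroy each of these conditions.

The principle of protecting features once they are learned is also sensitive to perturbations. Take $r=1$, $w_1=(\sqrt\gamma,\gamma)$ and $w_2=(1,0)$ for a small $\gamma>0$. The horizontal feature fits both with loss $O(\gamma^2)$. A learner that commits to the feature $w_1$ has loss $\Omega(\gamma)$ on the second environment, and one that ignores $w_1$ has loss $\Omega(\gamma)$ on the first. A robust learner has to keep revising features on which frozen prompts already depend.

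**An agnostic formulation.** We make no assumption on the labels. We compare the learner with the best model of the same width $r$ that is trained on all environments jointly. The ratio between the two losses is the price of learning continually, and we bound it from both sides.

1. There is a randomized algorithm with ratio $O(\log^3 k)$. The guarantee holds for each environment separately and at all times. The ratio does not depend on the input dimension, the norms of the predictors, or any spectral gap. In the realizable case we recover the conclusion of [12] without its signal and bit complexity assumptions.

2. No algorithm has ratio $o(\log r)$, and no deterministic algorithm has ratio $o(r)$. As a function of $k$, the optimal ratio therefore lies between $\log k$ and $\log^3k$ up to constants, and randomization is necessary to reach it.

## 2 Our results

### 2.1 Setup

The environments are distributions $\mathcal D_1,\dots,\mathcal D_k$ on $\mathbb R^d\times\mathbb R$, fixed in advance. In environment $t$ the learner chooses a prompt $v_t\in\mathbb R^r$ and may update its feature matrix $U\in\mathbb R^{d\times r}$. It may not change $v_1,\dots,v_{t-1}$. We write $U_t$ for the feature matrix at the end of environment $t$. As in [12], the learner can evaluate population gradients of the current loss. Corollary 2.5 treats finite samples.

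The *excess loss* in environment $j$ is
$$L_j(U,v)=\tfrac12\,\mathbb E_{\mathcal D_j}(x^\top Uv-y)^2-\min_{w\in\mathbb R^d}\tfrac12\,\mathbb E_{\mathcal D_j}(x^\top w-y)^2 .$$

**Definition 2.1 (Agnostic continual learning).** Let
$$\mathsf{opt}_t=\min_{U^\star\in\mathbb R^{d\times r},\ v_1^\star,\dots,v_t^\star\in\mathbb R^r}\ \max_{j\le t}L_j(U^\star,v_j^\star).$$
A learner achieves *ratio $\alpha$ and accuracy $\epsilon$* if
$$\max_{j\le t}L_j(U_t,v_j)\le\alpha\cdot\mathsf{opt}_t+\epsilon\qquad\text{for all }t\in[k]. \tag{1}$$

The term $j=t$ in (1) asks for accuracy on the current environment. The terms $j<t$ rule out forgetting.

### 2.2 DropSketch: a polylogarithmic ratio for linear features

We keep only the distributional assumption of [12].

**Assumption 2.2 (Isotropy).** In every environment, $\mathbb E[xx^\top]=I$ and $\mathbb E[y^2]<\infty$.

**Theorem 2.3 (Agnostic continual learning with linear features).** *Let $k,d,r\in\mathbb N$, $\epsilon>0$ and $\beta\in(0,1/2)$. Under Assumption 2.2, $\mathsf{DropSketch}$ uses exactly $r$ features and, with probability at least $1-\beta$, satisfies (1) with*
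$$\alpha=O\big(\log^3(k/\beta)\big).$$
*For each $t$, the same bound holds for the expectation of the left side of (1).*

The algorithm changes $U$ only once per environment, at its end. The bound for $t-1$ therefore remains valid throughout environment $t$.

**Remark 2.4 (The realizable case).** Under the hypotheses of [12], the excess loss equals the loss and $\mathsf{opt}_t=0$. Then (1) says that every loss is at most $\epsilon$, which is the conclusion of their main theorem.

**Corollary 2.5 (Memory and samples).** *The high-probability guarantee of Theorem 2.3 still holds under either or both of the following restrictions.*

1. *If the optimal linear predictors have norm at most a known $D$, the learner stores only $O\big((d+k)\,r\log^2(2+\alpha D^2/\epsilon)\big)$ real numbers between environments.*
2. *If $\mathbb E[y^2\|x\|^2]\le\sigma^2$ in every environment for a known $\sigma$, the learner uses only $O\big((1+\alpha\sigma^2/\epsilon)\log(k/\beta)\big)$ samples per environment.*

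**Remark 2.6 (Computation).** $\mathsf{DropSketch}$ performs linear algebra and, with probability $1-\beta$, solves $O\big(k+\alpha\log(2+\alpha\,\mathsf{opt}_k/\epsilon)\big)$ convex programs of polynomial size. We treat these operations as exact and do not analyze bit complexity. Unlike $\mathsf{DPGrad}$, it is not a plain gradient method. It also keeps a compressed copy of each past predictor, which puts its storage a polylogarithmic factor above the $O((d+k)r)$ of [12].

### 2.3 Obstructions to a smaller ratio

The next bounds hold with unlimited time and memory. They come only from the frozen prompts.

**Theorem 2.7 (Lower bounds on the ratio).** *Let $r\ge1$, $d=r+1$ and $\epsilon>0$. Consider environments with standard Gaussian inputs and noiseless linear labels.*

1. *For every randomized learner there is a sequence of $k=2r+1$ such environments on which*
$$\mathbb E\max_{j\le k}L_j(U_k,v_j)>\tfrac18\ln(r+1)\cdot\mathsf{opt}_k+\epsilon .$$
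2. *For every deterministic learner that uses population gradients there is a sequence of $k\le 2r+1$ such environments on which*
$$\max_{j\le k}L_j(U_k,v_j)>\tfrac r6\cdot\mathsf{opt}_k+\epsilon .$$

## 3 Related work

**Continual and lifelong learning in theory.** The closest work is [12], from which we take the model and the reduction to matrix factorization. Balcan, Blum and Vempala [2] and Cao, Liu and Vempala [5] add a feature whenever the current ones fail. The algorithms of [5] use $O(r\log(\log r/\epsilon))$ features, or $2r$ with a step that rebuilds the feature space. Neither paper gives a loss proportional to $\mathsf{opt}$ at width $r$. Wang, Zhang and Vinayak [16] treat general function classes with well-specified tasks. Chen, Papadimitriou and Peng [6] prove memory lower bounds in a PAC model.

**Online low-rank approximation.** Online PCA also commits to an embedding of each vector on arrival [3, 4, 11], and online subset selection is closely related [18]. These algorithms use more than $r$ dimensions to compete with rank $r$. A fixed Gaussian embedding of width $m\ge r+2$ has expected ratio at most $1+r/(m-r-1)$ for the *sum* of the losses [10]. This is $r+1$ at $m=r+2$, and no data-independent embedding does substantially better [8]. Consistent low-rank approximation [19] limits how far the subspace moves, but lets old vectors be projected afresh. We are not aware of an earlier polylogarithmic ratio at width exactly $r$.

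**Techniques.** The semidefinite relaxation we use, and its rounding by grouping eigenvectors with random signs, come from the offline algorithm of Varadarajan, Venkatesh, Ye and Zhang [15]. That algorithm loses $O(\log k)$ in squared distance. The relaxation also appears in [5]. Matrix entropy as a regularizer for subspaces follows Warmuth and Kuzmin [17], and decoding from a random sketch follows Sarlós [13]. Exponential potentials with a doubling guess are standard in online load balancing [1]. Our compression step uses a volume argument of the kind found in [3, 5]. The lower bounds are modeled on those for paging [9, 14]. The main new step is Lemma 4.7, which changes the encoding under frozen prompts without compounding the old errors.

## 4 Agnostic continual learning with linear features

This section proves Theorem 2.3. By the reduction in Section 4.2.1, we may assume that $r<d\le k$, that environment $t$ reveals a vector $w_t\in\mathbb R^d$, and that $L_j(U,v)=\frac12\|Uv-w_j\|^2$.

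### 4.1 Algorithm

$\mathsf{DropSketch}$ computes prompts with a linear encoder, $v_t=Aw_t$, and fits $U$ by minimizing a soft maximum of the errors. It keeps $A$ while this fit is good enough, and otherwise draws a new encoder.

A draw first finds directions that can be dropped at little cost to any environment seen so far. If more than $d-r$ directions are dropped, some of the $r$ coordinates become free. These hold a Gaussian sketch of the dropped part, from which a few dropped directions can be recovered if they later become important.

**Parameters.** Let
$$q=\lceil\ln(100k/\beta)\rceil,\qquad T=4\cdot10^8q^3,\qquad \Delta_0=\frac{\epsilon}{4\cdot10^5\,T}.$$
The algorithm maintains a guess $\Delta$ for the optimal squared error. The symbol $B$ always denotes $10^5T\Delta/q$ for the current guess. We have not optimized constants.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. Let $f(x)=x+\frac xq\ln\frac1x$ on $[0,1]$, with $f(0)=0$. This function is concave and increasing, and $f(1)=1$. For the current $\Delta$, define
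$$\Phi_t(U)=\sum_{j\le t}\exp\big(\|Uv_j-w_j\|^2/B\big),$$
$$\mathcal X_t=\{X:\ 0\preceq X\preceq I,\ \ w_j^\top Xw_j\le\Delta\text{ for all }j\le t\},$$
$$X_t=\arg\max_{X\in\mathcal X_t}\operatorname{tr}f(X),\qquad \psi_t=\operatorname{tr}f(X_t)-(d-r).$$
A matrix in $\mathcal X_t$ is a fractional version of the projector onto the dropped directions. The *slack* $\psi_t$ measures how many coordinates can be freed. The convex function $\Phi_t$ attains its minimum, because it is coercive in the fitted values $(Uv_j)_{j\le t}$, which range over a linear space.

> **Algorithm 1: $\mathsf{DropSketch}$**
>
> Set $\Delta\leftarrow\Delta_0$, $c\leftarrow0$, $A\leftarrow0\in\mathbb R^{r\times d}$. For $t=1,\dots,k$, repeat the following until $v_t$ is committed.
>
> 1. Tentatively set $v_t\leftarrow Aw_t$.
> 2. *(Test.)* If $\min_U\Phi_t(U)\le t\,e^{2q+cq/T}$, commit $v_t$ and let $U_t$ be a minimizer.
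> 3. Otherwise, if $c=T$ or $\psi_t<0$, set $\Delta\leftarrow2\Delta$ and $c\leftarrow0$.
> 4. Otherwise, set $c\leftarrow c+1$ and $A\leftarrow\mathsf{Draw}(t)$.

> **Algorithm 2: $\mathsf{Draw}(\tau)$**
>
> 1. Diagonalize $X_\tau=\sum_i x_iu_iu_i^\top$ and give index $i$ the weight $f(x_i)$. Make each index of weight at least $1/2$ a group of its own. Scan the other indices, closing a group whenever its weight reaches $1/2$, and discard an unfinished last group. Let $N$ be the number of groups and $p=N-(d-r)$.
> 2. Draw independent uniform signs $s_i$. Let $\Omega\in\mathbb R^{d\times N}$ have one column $\mu_g^{-1/2}\sum_{i\in g}s_iu_i$ for each group $g$, where $\mu_g=\sum_{i\in g}x_i$.
> 3. Let $Z=X_\tau^{1/2}\Omega$. Let $Y\in\mathbb R^{d\times(r-p)}$ be an orthonormal basis of the orthogonal complement of the columns of $Z$.
> 4. Draw $G\in\mathbb R^{p\times N}$ with independent $\mathsf N(0,1/p)$ entries. If $p=0$, then $G$ is empty and $\|G\|=0$.
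> 5. Let $\widehat U$ minimize $\Phi_{\tau-1}$, chosen independently of steps 2–4. Set $M=\begin{bmatrix}Y^\top\widehat U\\0\end{bmatrix}+\eta I_r$, where $\eta>0$ is such that $M$ is invertible and
> $$\eta\,(4+2\|G\|)\,\|v_j\|\le\frac{\Delta}{6\sqrt{qB}}\quad\text{for all }j<\tau. \tag{2}$$
> 6. Return $A=M^{-1}\begin{bmatrix}Y^\top\\GZ^\top\end{bmatrix}$.

Every sufficiently small $\eta$ works in step 5. The matrix $M$ is a change of coordinates on prompts. In these coordinates an old prompt is close to $(Y^\top\widehat Uv_j,\,0)$, and a new prompt equals $(Y^\top w_j,\,GZ^\top w_j)$. The old prompts themselves are never modified.

### 4.2 Analysis

The proof has four steps. Two routine lemmas and Corollary 2.5 are proved in Appendix A.

1. Section 4.2.1 reduces the problem to an online factorization of $w_1,\dots,w_k$.
2. Section 4.2.2 shows that, while the slack stays nearly constant, the dropped part of a vector is determined by its kept part, up to a small error and a low-rank term.
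3. Section 4.2.3 shows that one draw passes all tests in such a period with probability at least $1/2$.
4. Section 4.2.4 shows that there are $O(q^3)$ periods, so the guess $\Delta$ stops growing once it is large enough.

#### 4.2.1 Reduction

Let $w_t=\mathbb E_{\mathcal D_t}[yx]$. The gradient of the loss with respect to $U$, at $U=0$, is $-w_tv^\top$. Hence one gradient evaluation reveals $w_t$. Define
$$\delta_t=\min_{\dim S\le r}\ \max_{j\le t}\operatorname{dist}(w_j,S),$$
where $S$ ranges over linear subspaces.

**Lemma 4.1 (cf. [12]).** *Under Assumption 2.2, $L_j(U,v)=\frac12\|Uv-w_j\|^2$ and $\mathsf{opt}_t=\delta_t^2/2$.*

*Proof.* Isotropy gives $\mathbb E(x^\top w-y)^2=\|w-w_j\|^2+\mathbb E y^2-\|w_j\|^2$ for every $w$. Both claims follow. ∎

Suppose $d>k$. Let $S_t\in\mathbb R^{d\times k}$ consist of the Gram–Schmidt basis of $w_1,\dots,w_t$, followed by zero columns. For $j\le t$ we have $S_t^\top w_j=S_j^\top w_j$ and $S_tS_t^\top w_j=w_j$. Run the algorithm on the vectors $S_t^\top w_t\in\mathbb R^k$ and deploy $S_tU_t$. Since $\|S_t\|\le1$, the first step does not increase $\delta_t$ and the second does not increase any error. So we may assume $d\le k$.

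If $r\ge d$, the identity features have zero excess loss. So we may also assume $r<d$.

#### 4.2.2 Decomposition

Fix $\Delta$. The sets $\mathcal X_t$ are nested, so $\psi_t$ is nonincreasing in $t$. Clearly $\psi_t\le r$. If $\Delta\ge\delta_t^2$, then $\mathcal X_t$ contains a projector of rank $d-r$, and so $\psi_t\ge0$. For fixed $\Delta$, neither $X_t$ nor $\psi_t$ depends on the random choices of the algorithm.

The first lemma shows in particular that Algorithm 2 is well defined.

**Lemma 4.2 (Rounding).** *Suppose $\psi_\tau\ge0$. In $\mathsf{Draw}(\tau)$ we have $0\le p\le r$, $p>\psi_\tau-\frac12$ and $Z^\top Z=I_N$. For every fixed $z\in\mathbb R^d$,*
$$\mathbb E\|\Omega^\top z\|^2\le8\|z\|^2,\qquad \Pr\big[\|\Omega^\top z\|^2>32q\|z\|^2\big]\le\sqrt2\,e^{-q}.$$

The entropy term in $f$ ensures that $X_t$ moves only when the slack falls.

**Lemma 4.3 (Stability).** *For $\tau\le t$, we have $\|X_t^{1/2}-X_\tau^{1/2}\|_F^2\le2q(\psi_\tau-\psi_t)$.*

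Let $b(\psi)=1$ for $\psi<32q$, and $b(\psi)=\psi/32$ otherwise. Call a pair $\tau\le t$ *close* if
$$\psi_\tau\ge0\qquad\text{and}\qquad\psi_\tau-\psi_t\le10^{-6}\,b(\psi_\tau)/q^2 .$$
For the analysis, we round the future matrix $X_t$ with the same $\Omega$ that was drawn at time $\tau$.

**Lemma 4.4 (Decomposition).** *Let $\tau\le t$ be close. In $\mathsf{Draw}(\tau)$, put $\widetilde Z=X_t^{1/2}\Omega$. With probability at least $0.9$ over the signs, there are matrices $H,\Lambda,F$, not depending on $G$, such that*
$$H\widetilde Z^\top=Z^\top-\Lambda Y^\top+F,\qquad\|H\|\le2,\qquad\|\Lambda\|^2\le\frac1{1250q}, \tag{3}$$
*and either $F=0$, or $p\ge32q$ and $\operatorname{rank}F\le p/16$.*

*Proof.* Let $\Xi=\widetilde Z-Z=(X_t^{1/2}-X_\tau^{1/2})\Omega$ and $\phi=1/(5000q)$. Apply Lemma 4.2 to each row of $\Xi$, and then Lemma 4.3. This gives $\mathbb E\|\Xi\|_F^2\le16q(\psi_\tau-\psi_t)$. By Markov's inequality, with probability at least $0.9$,
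$$\|\Xi\|_F^2\le1.6\cdot10^{-4}\,b(\psi_\tau)/q<\phi\,b(\psi_\tau).$$

Assume this holds. Split the singular value decomposition as $\Xi=\Xi_0+\Xi_1$, where $\Xi_1$ collects the singular values above $\sqrt\phi$. Then $\|\Xi_0\|\le\sqrt\phi$ and $\operatorname{rank}\Xi_1<b(\psi_\tau)$.

If $\psi_\tau<32q$, this forces $\Xi_1=0$. Otherwise $p\ge32q$, since $p$ is an integer above $\psi_\tau-\frac12$. In that case $\operatorname{rank}\Xi_1<\psi_\tau/32\le p/16$.

Since $YY^\top+ZZ^\top=I$,
$$\widetilde Z^\top=(I+\Xi_0^\top Z)Z^\top+\Xi_0^\top YY^\top+\Xi_1^\top .$$
Take $H=(I+\Xi_0^\top Z)^{-1}$, $\Lambda=-H\Xi_0^\top Y$ and $F=H\Xi_1^\top$. As $\|\Xi_0\|\le\frac12$, we get $\|H\|\le2$ and $\|\Lambda\|^2\le4\phi$. ∎

#### 4.2.3 Success of a single draw

We first record what the test guarantees about the past.

**Lemma 4.5 (Invariant).** *At the start of every iteration in environment $t$,*
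$$\min_U\Phi_{t-1}(U)\le(t-1)\,e^{2q+cq/T}.$$
*Moreover, any $U$ with $\Phi_s(U)\le ke^{3q}$ satisfies $\|Uv_j-w_j\|^2\le4qB$ for all $j\le s$.*

*Proof.* The second claim holds because $k\le e^q$.

The first claim is trivial for $t=1$. For $t>1$ it holds on entering the environment, because the previous test was passed. Increasing $c$ preserves it. When $\Delta$ doubles, the old minimizer has squared errors at most $4qB_{\rm old}=2qB_{\rm new}$. Each of its terms in the new potential is then at most $e^{2q}$, which gives the claim with $c=0$. ∎

For a draw at time $\tau$ and each $j<\tau$, write
$$\widehat w_j=\widehat Uv_j,\qquad e_j=w_j-\widehat w_j,\qquad \pi_j=\exp(\|e_j\|^2/B).$$
These quantities do not depend on the signs or on $G$.

**Lemma 4.6 (Weighted contraction).** *For every matrix $K$ with $d$ columns,*
$$\sum_{j<\tau}\pi_j\|K\widehat w_j\|^2\le\sum_{j<\tau}\pi_j\|Kw_j\|^2 .$$

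*Proof.* The gradient of $\Phi_{\tau-1}$ vanishes at $\widehat U$, so $\sum_j\pi_je_jv_j^\top=0$. Hence $\sum_j\pi_je_j\widehat w_j^\top=0$, and
$$\sum_j\pi_jw_jw_j^\top=\sum_j\pi_j\widehat w_j\widehat w_j^\top+\sum_j\pi_je_je_j^\top .$$
Take the trace against $K^\top K$. ∎

**Lemma 4.7 (One draw).** *Suppose a draw is made at time $\tau$, and let $\tau\le t$ be close for the current $\Delta$. Conditioned on the history before the draw, with probability at least $1/2$ the new encoder passes the test in all of the environments $\tau,\dots,t$.*

**Outline of the proof.** We exhibit one feature matrix that passes all these tests. It decodes the dropped part of a vector using (3), and uses the sketch to cancel $F$.

The difficulty is that the decoder also acts on the old errors $e_j$. Our pointwise bound lets it enlarge a squared error by a factor $1+O(1/q)$, which is too much to repeat over $\Theta(q^3)$ draws. We use that bound only to linearize the exponential. Lemma 4.6 then shows that the $\pi$-weighted increase is $O(\Delta)$, independently of the old errors.

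*Proof.* Let $c\ge1$ be the counter after the draw. By Lemma 4.5,
$$\sum_{j<\tau}\pi_j\le(\tau-1)e^{2q+(c-1)q/T},\qquad\|e_j\|^2\le4qB. \tag{4}$$

**Step 1: the signs.** For $j<\tau$ let $n_j=\|Z^\top w_j\|^2+\|\widetilde Z^\top w_j\|^2$. We have $\|X_\tau^{1/2}w_j\|^2\le\Delta$ for $j<\tau$, and $\|X_t^{1/2}w_j\|^2\le\Delta$ for $j\le t$. By Lemma 4.2, except with probability $2\sqrt2\,ke^{-q}\le0.03$,
$$\|\widetilde Z^\top w_j\|^2\le32q\Delta\quad(j\le t),\qquad n_j\le64q\Delta\quad(j<\tau). \tag{5}$$
Also $\mathbb E\,n_j\le16\Delta$. By Markov's inequality, except with probability $0.1$,
$$\sum_{j<\tau}\pi_jn_j\le160\Delta\sum_{j<\tau}\pi_j. \tag{6}$$
Fix signs for which (5), (6) and the conclusion of Lemma 4.4 hold.

**Step 2: the sketch.** Let $\mathcal V$ consist of the vectors
$$H\widetilde Z^\top w_j\quad(\tau\le j\le t),\qquad Z^\top w_j-H\widetilde Z^\top w_j\quad(j<\tau),\qquad \Lambda Y^\top e_j\quad(j<\tau).$$
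There are at most $2k$ of them, and none depends on $G$. We claim that, except with probability $0.03$ over $G$, there is $R\in\mathbb R^{N\times p}$ such that $Q=I-RG$ satisfies
$$\|R\|\le2,\qquad QF=0,\qquad\|Qz\|\le5\|z\|\ \text{ for all }z\in\mathcal V. \tag{7}$$

If $F=0$, take $R=0$. Otherwise $p\ge32q$ and $\operatorname{rank}F\le p/16$. We use the following bound [7, Theorem II.13]. For a $p\times\ell$ matrix with independent $\mathsf N(0,1/p)$ entries, $\ell\le p$, each of the events
$$\sigma_{\min}<1-\sqrt{\ell/p}-u,\qquad\sigma_{\max}>1+\sqrt{\ell/p}+u$$
has probability at most $e^{-pu^2/2}$.

Take $u=1/4$. Except with probability $(2k+1)e^{-q}\le0.03$, we have $\|Gz\|\ge\|z\|/2$ on the range of $F$, and $\|Gz\|\le2\|z\|$ for all $z\in\mathcal V$. Let $R$ be the pseudoinverse of the restriction of $G$ to the range of $F$. Then (7) holds.

The total failure probability is at most $0.1+0.03+0.1+0.03<1/2$. The rest of the proof is deterministic.

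**Step 3: the feature matrix.** Put
$$K=Q\Lambda Y^\top,\qquad\Gamma=\begin{bmatrix}Y+ZQ\Lambda&\ ZR\end{bmatrix}\in\mathbb R^{d\times r},\qquad U'=\Gamma M.$$
Since $\|\Lambda\|\le1$ and $\|Q\|\le1+2\|G\|$, we have $\|\Gamma\|\le4+2\|G\|$. Multiplying the identity in (3) by $Q$ gives
$$QZ^\top-K=QH\widetilde Z^\top. \tag{8}$$

**Step 4: new environments.** For $\tau\le j\le t$ and $v_j=Aw_j$,
$$U'v_j=YY^\top w_j+Z\big(Kw_j+RGZ^\top w_j\big).$$
By (8), it follows that $w_j-U'v_j=Z(QZ^\top-K)w_j=ZQH\widetilde Z^\top w_j$. By (7), (3) and (5),
$$\|w_j-U'v_j\|^2\le25\cdot4\cdot32\,q\Delta\le B. \tag{9}$$

**Step 5: old environments.** For $j<\tau$ we have $U'v_j=YY^\top\widehat w_j+ZK\widehat w_j+\eta\Gamma v_j$. Therefore
$$w_j-U'v_j=YY^\top e_j+Z\big(Z^\top w_j-K\widehat w_j\big)-\eta\Gamma v_j. \tag{10}$$
The first two terms are orthogonal. Their sum has squared norm at most $\|e_j\|^2+a_j$, where
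$$a_j=\|Z^\top w_j-K\widehat w_j\|^2 .$$

By (8), $Kw_j=Q(Z^\top w_j-H\widetilde Z^\top w_j)$. So (7) and Cauchy–Schwarz give
$$\|Kw_j\|^2\le25\big(\|Z^\top w_j\|+2\|\widetilde Z^\top w_j\|\big)^2\le125\,n_j .$$
By (7), (3) and (4), we also have $\|Ke_j\|^2\le25\|\Lambda\|^2\|e_j\|^2\le0.08B$.

We now bound $a_j$ in two ways. Using $\widehat w_j=w_j-e_j$, (5) and $B\ge10^5q\Delta$,
$$a_j\le3\big(\|Z^\top w_j\|^2+\|Kw_j\|^2+\|Ke_j\|^2\big)\le378\cdot64\,q\Delta+0.24B\le B/2. \tag{11}$$
Using Lemma 4.6 and (6) instead,
$$\sum_{j<\tau}\pi_ja_j\le2\sum_{j<\tau}\pi_j\big(\|Z^\top w_j\|^2+\|Kw_j\|^2\big)\le252\sum_{j<\tau}\pi_jn_j\le40320\,\Delta\sum_{j<\tau}\pi_j. \tag{12}$$

By (4) and (11), the first two terms of (10) together have norm at most $\sqrt{5qB}$. By (2), the third has norm at most $\Delta/(6\sqrt{qB})$. Hence
$$\|w_j-U'v_j\|^2\le\|e_j\|^2+a_j+\Delta .$$
By (11), $(a_j+\Delta)/B\le1$. Since $e^x\le1+2x$ on $[0,1]$, (12) yields
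$$\Phi_{\tau-1}(U')\le\sum_{j<\tau}\pi_j\Big(1+\frac{2(a_j+\Delta)}B\Big)\le\Big(1+\frac{10^5\Delta}B\Big)\sum_{j<\tau}\pi_j\le e^{q/T}\sum_{j<\tau}\pi_j .$$

Combining this with (4) and (9), for every $s\in[\tau,t]$,
$$\Phi_s(U')\le(\tau-1)e^{2q+cq/T}+(s-\tau+1)\,e\le s\,e^{2q+cq/T}.$$
So all the tests are passed. ∎

#### 4.2.4 Counting the draws

**Lemma 4.8.** *Fix $t$ and a guess $\Delta\ge\delta_t^2$. Conditioned on the history up to the moment this guess is adopted, the probability that it is doubled during environments $1,\dots,t$ is at most $e^{-q}$.*

*Proof.* For this guess, $r\ge\psi_1\ge\dots\ge\psi_t\ge0$. A doubling can therefore occur only after $T$ draws.

Cut $[0,32q)$ into $32\cdot10^6q^3$ intervals of length $10^{-6}/q^2$. Cover $[32q,r]$, if it is nonempty, by consecutive intervals $[a,(1+\xi)a)$ with $\xi=10^{-6}/(32q^2)$. This takes at most $1+2\xi^{-1}\ln r\le64\cdot10^6q^3$ intervals. Grouping times $\tau$ by the interval that contains $\psi_\tau$ divides $[t]$ into at most $T/4$ blocks of consecutive times. The blocks are deterministic, and any two times in a block are close.

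Call a draw *successful* if its encoder passes every remaining test in its block. This is determined once the draw is made, because the environments are fixed in advance. A block contains at most one successful draw. By Lemma 4.7, each draw is successful with conditional probability at least $1/2$.

A doubling thus requires $T$ draws with at most $T/4$ successes. By Hoeffding's inequality, this has probability at most
$$\Pr[\mathrm{Bin}(T,\tfrac12)\le T/4]\le e^{-T/8}\le e^{-q}.\qquad∎$$

*Proof of Theorem 2.3.* Let $\Delta^{(t)}$ be the guess when $v_t$ is committed. The test and Lemmas 4.1 and 4.5 give
$$\max_{j\le t}L_j(U_t,v_j)\le2qB=2\cdot10^5\,T\Delta^{(t)}. \tag{13}$$

Let $\Delta_t^\star$ be the least number of the form $2^i\Delta_0$, $i\ge0$, that is at least $\delta_t^2$. Then $\Delta_t^\star\le\Delta_0+4\,\mathsf{opt}_t$. By repeated use of Lemma 4.8, the guess reaches $2^i\Delta_t^\star$ during the first $t$ environments with probability at most $e^{-qi}$. In particular, the algorithm terminates almost surely, and
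$$\mathbb E\,\Delta^{(t)}\le\Delta_t^\star\sum_{i\ge0}(2e^{-q})^i\le2\Delta_t^\star .$$
Also, with probability at least $1-ke^{-q}\ge1-\beta$, we have $\Delta^{(t)}\le\Delta_t^\star$ for all $t$ simultaneously.

On that event, and also in expectation, the right side of (13) is at most
$$4\cdot10^5\,T(\Delta_0+4\,\mathsf{opt}_t)=\epsilon+1.6\cdot10^6\,T\cdot\mathsf{opt}_t .$$
Since $T=O(\log^3(k/\beta))$, the theorem follows. ∎

## 5 Lower bounds on the ratio

We now prove Theorem 2.7. Let $n=d=r+1$, $x\sim\mathsf N(0,I_n)$ and $y=\langle w_t,x\rangle$. We reveal $w_t$ at the start of environment $t$, which can only help the learner.

Both proofs track the error that the frozen prompts have already made unavoidable. Let $C_t=\sum_{j\le t}w_jw_j^\top$. The following lemma is proved in Appendix B.

**Lemma 5.1.** *There are matrices $E_t$, determined by $(w_j,v_j)_{j\le t}$, with $E_0=0$ and the following properties.*

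1. *$E_{t-1}\preceq E_t\preceq C_t$ and $\operatorname{rank}(C_t-E_t)\le r$.*
2. *$\sum_{j\le t}\|Uv_j-w_j\|^2\ge\operatorname{tr}E_t$ for every $U$.*

The arguments below apply equally when all $w_t$ are multiplied by a common factor, which multiplies both bounds by its square. It therefore suffices to prove a ratio strictly larger than the one claimed. A large factor then absorbs $\epsilon$.

*Proof of Theorem 2.7, part 1.* Let $h=\sum_{i=1}^n1/i$. Let $w_1,\dots,w_n$ be an orthonormal basis whose entries have absolute value at most $\sqrt{2/n}$, such as the discrete cosine basis. Draw a uniform permutation $\rho$ of $[n]$. For $a=1,\dots,r$, let $w_{n+a}$ be $\sqrt h$ times the coordinate vector with index $\rho(a)$.

The hyperplane on which coordinate $\rho(n)$ vanishes contains the last $r$ vectors and is within $\sqrt{2/n}$ of the others. So $\mathsf{opt}_k\le1/n$.

Fix $a\in\{0,\dots,r\}$, and let $J_a=[n]\setminus\{\rho(1),\dots,\rho(a)\}$. The matrix $C=C_{n+a}$ is diagonal, with entries $1$ on $J_a$ and $1+h$ elsewhere. By Lemma 5.1, the matrix $C^{-1/2}(C-E_{n+a})C^{-1/2}$ lies between $0$ and $I$ and has rank at most $n-1$. Hence $\operatorname{tr}(C^{-1}E_{n+a})\ge1$, which gives
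$$\sum_{i\in J_a}(E_{n+a})_{ii}\ge1-\frac{\operatorname{tr}E_k}{1+h}.$$

Given the history up to time $n+a$, the index $\rho(a+1)$ is uniform on the $n-a$ elements of $J_a$. Since $E_k\succeq E_{n+a}$,
$$\mathbb E\operatorname{tr}E_k\ge\sum_{a=0}^r\mathbb E\,(E_{n+a})_{\rho(a+1),\rho(a+1)}\ge h\Big(1-\frac{\mathbb E\operatorname{tr}E_k}{1+h}\Big)\ge h-\mathbb E\operatorname{tr}E_k .$$
Thus $\mathbb E\operatorname{tr}E_k\ge h/2$. As $k\le2n$, we obtain $\mathbb E\max_jL_j(U_k,v_j)\ge h/(8n)$. Some fixed permutation satisfies this bound too, and the ratio is at least $h/8>\frac18\ln n$. ∎

*Proof of Theorem 2.7, part 2.* Let $a=\lfloor n/2\rfloor$, $k=n+a$ and $P_t=C_t-E_t$. Let $w_1,\dots,w_n$ be the coordinate vectors. For $t>n$, let $w_t$ be a unit vector in the kernel of $P_{t-1}$, which exists by Lemma 5.1. The learner is deterministic, so this sequence can be fixed in advance.

We have $P_n\preceq C_n=I$. If $P_{t-1}\preceq I$ and $t>n$, then
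$$P_t\preceq P_{t-1}+w_tw_t^\top\preceq I,$$
because $P_{t-1}w_t=0$. Hence $\operatorname{tr}P_k\le r$ and $\operatorname{tr}E_k\ge k-r=a+1$. It follows that
$$\max_jL_j(U_k,v_j)\ge\frac{a+1}{2(n+a)}\ge\frac16 .$$

To bound $\mathsf{opt}_k$, intersect the cube $[-1,1]^n$ with the orthogonal complement of $w_{n+1},\dots,w_k$. A vertex $z$ of this polytope has at least $n-a\ge n/2$ coordinates equal to $\pm1$. The hyperplane $z^\perp$ contains the last $a$ vectors, and its squared distance from each coordinate vector is at most $1/\|z\|^2\le2/n$. So $\mathsf{opt}_k\le1/n$, and the ratio is at least $n/6>r/6$. ∎

## 6 Conclusion

Continual learning of linear features does not need an exactly realizable model. With no extra features and no revision of prompts, every environment can be kept within a polylogarithmic factor of the worst-case loss of joint training.

Three questions remain open. The first is to close the gap between $\log k$ and $\log^3k$. The second is whether the ratio can be made polylogarithmic in $r$ alone, given unlimited computation. The third is whether a similar guarantee is possible for a learner that stores nothing about an old environment except its prompt.

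## A Deferred proofs from Section 4

### A.1 Proofs from Section 4.2.2

*Proof of Lemma 4.2.* Every group has weight in $[\frac12,1]$, and the discarded indices have total weight below $\frac12$. So $\operatorname{tr}f(X_\tau)<N+\frac12$, that is, $p>\psi_\tau-\frac12$. As $p$ is an integer, $p\ge0$. As $N\le d$, we have $p\le r$.

The maximum of $x\ln\frac1x-qx$ over $x\ge0$ is $e^{-q-1}$, so $f(x)\le2x+e^{-q}$. Since $de^{-q}\le1/100$, every group has $\mu_g\ge1/8$.

The column of $Z$ for group $g$ is $\mu_g^{-1/2}\sum_{i\in g}s_i\sqrt{x_i}\,u_i$. These are unit vectors with disjoint supports in the basis $(u_i)$, so $Z^\top Z=I$.

Coordinate $g$ of $\Omega^\top z$ is a Rademacher sum $S_g$ with variance $\nu_g=\mu_g^{-1}\sum_{i\in g}\langle u_i,z\rangle^2$. Therefore $\mathbb E\|\Omega^\top z\|^2=\nu$, where $\nu=\sum_g\nu_g\le8\|z\|^2$.

For the tail bound, assume $\nu>0$ and omit the groups with $\nu_g=0$. Let $\chi$ be an independent standard Gaussian. The bound $\mathbb E\,e^{\lambda S_g}\le e^{\lambda^2\nu_g/2}$ gives
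$$\mathbb E\,e^{S_g^2/(4\nu_g)}=\mathbb E\,e^{\chi S_g/\sqrt{2\nu_g}}\le\mathbb E\,e^{\chi^2/4}=\sqrt2 .$$
Jensen's inequality with weights $\nu_g/\nu$ then gives $\mathbb E\exp\big(\|\Omega^\top z\|^2/(4\nu)\big)\le\sqrt2$. Markov's inequality completes the proof. ∎

*Proof of Lemma 4.3.* For $a\ge0$ and $b>0$, the inequality $\ln u\le u-1$ at $u=\sqrt{b/a}$ gives
$$a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2,$$
the case $a=0$ being trivial.

Let $X\succeq0$ and $W\succ0$ have orthonormal eigenpairs $(a_i,y_i)$ and $(b_j,z_j)$. Multiply the scalar inequality for $(a_i,b_j)$ by $\langle y_i,z_j\rangle^2$ and sum over $i,j$. The result is
$$\operatorname{tr}(X\ln X-X\ln W-X+W)\ge\|X^{1/2}-W^{1/2}\|_F^2 .$$

Now take $W=(X_\tau+X_t)/2$ and work on its range, which contains the ranges of $X_\tau$ and $X_t$. Adding the inequalities for $X=X_\tau$ and $X=X_t$ gives
$$q\big(2\operatorname{tr}f(W)-\operatorname{tr}f(X_\tau)-\operatorname{tr}f(X_t)\big)\ge\|X_\tau^{1/2}-W^{1/2}\|_F^2+\|X_t^{1/2}-W^{1/2}\|_F^2 .$$
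The right side is at least $\frac12\|X_t^{1/2}-X_\tau^{1/2}\|_F^2$. Since $W\in\mathcal X_\tau$, we have $\operatorname{tr}f(W)\le\operatorname{tr}f(X_\tau)$. So the left side is at most $q(\psi_\tau-\psi_t)$. ∎

### A.2 Memory and samples

**Lemma A.1 (Compression).** *Suppose $\|w_t\|\le D$ for all $t$. Let $\lambda_0>0$ and $\kappa=2+D^2/\lambda_0$. A deterministic online procedure outputs vectors $\widetilde w_t$ that span $O(r\log^2\kappa)$ dimensions and satisfy $\|\widetilde w_t-w_t\|^2\le\max(\lambda_0,8\delta_t^2)$.*

*Proof.* Let $m=\lceil5+2\log_2\kappa\rceil$. Maintain a subspace $S$, initially zero, and a threshold $\lambda$, initially $\lambda_0$. If $\operatorname{dist}(w_t,S)^2>\lambda$, add $w_t$ to $S$. Then output the projection of $w_t$ onto $S$. Double $\lambda$ after every $mr$ additions.

Additions stop once $\lambda\ge D^2$, so $\dim S\le mr\lceil\log_2\kappa\rceil$. It remains to show that $\lambda$ is doubled at time $t$ only if $\lambda<4\delta_t^2$.

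Consider the Gram matrix of the $mr$ vectors added at threshold $\lambda$. Its determinant exceeds $\lambda^{mr}$, since each vector is at squared distance more than $\lambda$ from the span of the earlier ones. Its top $r$ eigenvalues sum to at most $mrD^2$. The other $(m-1)r$ sum to at most $mr\delta_t^2$, by the Eckart–Young theorem. The AM–GM inequality gives
$$\lambda^{mr}<(mD^2)^r(2\delta_t^2)^{(m-1)r}.$$
If $\lambda\ge4\delta_t^2$, this implies $2^{m-1}<m\kappa\le2^{1+m/2}\kappa$. Then $m<4+2\log_2\kappa$, a contradiction. ∎

*Proof of Corollary 2.5.* Run the algorithm on vectors $\widetilde w_j$ that are independent of its random choices and satisfy $\|\widetilde w_j-w_j\|\le\zeta_t$ for all $j\le t$. These vectors lie within $\delta_t+\zeta_t$ of an $r$-dimensional subspace. By Theorem 2.3, with probability $1-\beta$, for all $j\le t\le k$,
$$L_j(U_t,v_j)\le\|U_tv_j-\widetilde w_j\|^2+\zeta_t^2\le\alpha(\delta_t+\zeta_t)^2+2\epsilon+\zeta_t^2\le4\alpha\,\mathsf{opt}_t+3\alpha\zeta_t^2+2\epsilon .$$
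After rescaling $\epsilon$ and $\beta$ by constants, it suffices to have $\zeta_t^2=O(\mathsf{opt}_t+\epsilon/\alpha)$.

For part 1, use Lemma A.1 with $\lambda_0=\epsilon/\alpha$. Between environments we store a basis of $S$, the coordinates of the $\widetilde w_j$ in that basis, the prompts, the matrices $A$ and $U$, and $O(1)$ scalars. This is $O((d+k)r\log^2\kappa)$ numbers.

For part 2, put $\zeta^2=\epsilon/\alpha$. By Chebyshev's inequality, the mean of $\lceil36\sigma^2/\zeta^2\rceil$ samples of $yx$ is within $\zeta/3$ of $w_t$ with probability at least $3/4$. Form $O(\log(k/\beta))$ independent means. With probability $1-\beta/k$, more than half of them are within $\zeta/3$ of $w_t$. In that case some mean is within $2\zeta/3$ of more than half of the means, and every such mean is within $\zeta$ of $w_t$. We use one as $\widetilde w_t$.

To impose both restrictions, apply Lemma A.1 to these estimates, whose norms are at most $D+\zeta$. ∎

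## B Deferred proof from Section 5

*Proof of Lemma 5.1.* Let $W_t=[w_1,\dots,w_t]$. Let $\Pi_t$ be the orthogonal projector in $\mathbb R^t$ onto the row space of $[v_1,\dots,v_t]$, and set $E_t=W_t(I-\Pi_t)W_t^\top$.

Then $C_t-E_t=W_t\Pi_tW_t^\top$ is positive semidefinite and has rank at most $r$. For every $z$,
$$z^\top E_tz=\min_{u\in\mathbb R^r}\sum_{j\le t}\big(\langle z,w_j\rangle-\langle u,v_j\rangle\big)^2 .$$
The right side is nondecreasing in $t$, which proves the first property. For the second, let $z$ run over the coordinate vectors, compare the minimum with the value at the corresponding row $u$ of $U$, and sum. ∎
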